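\documentclass[11pt]{article}
\usepackage[a4paper,margin=28mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\T}{^{\top}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\title{A Studentized Bootstrap for Gaussian-Sketched Ridge Regression\\ Down to the Effective Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sketches for ridge regression are often taken proportional in size to the effective dimension. In this regime, the coverage of the paired-row bootstrap can tend to zero. For Gaussian sketches, we construct a studentized bootstrap that needs only the compressed data and no refitting. It bounds the error of a sketched ridge estimator whose penalty is adjusted from the sketch. Let $m$ be the sketch size and $d_2$ the trace of the squared ridge hat matrix. If $d_2\le(1-\eps)m$ for a fixed $\eps>0$, the $k$th smallest of $B$ replicate errors covers the true error with probability $k/(B+1)+O(m^{-1/6}\log^2m)$. The remainder is uniform over the data, the number of coefficients, the penalty, the error norm, and $B$. With an observable check, one-sided validity holds without any dimension assumption. The threshold $d_2/m=1$ is sharp in the worst case. Below it, the Euclidean bound has the order predicted by fixed-dimensional theory. Above it, no uniformly valid bound computed from the compressed data has that order.
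\end{abstract}

\section{Introduction}

Sketch-and-solve replaces a regression problem with $n$ rows by a random problem with $m$ rows. For ridge regression, the required $m$ depends on an effective dimension, which can be much smaller than the number $d$ of coefficients (Avron et al., 2017). Having solved the small problem, a user would like to know how far the answer lies from the full-data solution.

Narahara, Kawashima, and Kanamori (2026) estimate this distance by resampling the compressed rows. They prove asymptotically exact coverage when $d$ is fixed and both $m$ and the number of replicates diverge. The number of rows per dimension then tends to infinity, whereas the purpose of sketching is to keep it small. At any fixed positive ratio of effective dimension to sketch size, the coverage of that bootstrap can tend to zero (Section~\ref{sec:fail}). This leaves three questions.
\begin{enumerate}[label=\textbf{Q\arabic*.}]
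\item Is asymptotically exact coverage possible when the sketch size is proportional to the effective dimension?
\item Can the sketch itself show that it is large enough for the bound to be trusted?
\item At what sketch size does informative error estimation become impossible?
\end{enumerate}
We answer them for Gaussian sketches and arbitrary fixed data. The contributions are as follows.
\begin{enumerate}
\item \textbf{Coverage in every norm and dimension.} We give a bootstrap for the sketched ridge estimator with an adjusted penalty. If $d_2\le(1-\eps)m$, it approximates a conditional law of the studentized error vector on each Borel set (Theorem~\ref{thm:law}). Coverage is then asymptotically exact in every norm, even with a fixed number of replicates (Theorem~\ref{thm:cover}). No condition is placed on $d$, the condition number, the leverage scores, or the residuals.
\item \textbf{An observable validity check.} Suppose that a bound is reported only when the adjusted penalty is at least a fixed fraction of the original one. The probability of reporting a false bound is then at most the nominal level plus a vanishing term, uniformly over all data (Theorem~\ref{thm:check}). This gives a guarantee for sketch-size selection with finitely many replicates.
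\item \textbf{A sharp threshold.} Consider all data with $d_2\le\gamma m$. Uniformly valid Euclidean balls with radius of the fixed-dimensional order exist when $\gamma<1$. When $\gamma>1$, no method based on the compressed data provides them (Theorem~\ref{thm:sharp}).
\end{enumerate}

\section{Related work}

\subsection{Error estimation and inference after sketching}

Lopes et al.\ (2018) introduced the paired-row bootstrap for sketched least squares. Narahara et al.\ (2026) extended it to ridge regression and derived the limiting covariance. Both theories fix $d$. For unpenalized least squares with a Gaussian sketch and $m>d$, exact Student-type inference is available (Ahfock et al., 2021). It relies on independence between the sketched design and the sketched full-data residual. A ridge penalty destroys this independence, and Theorem~\ref{thm:law} supplies a substitute that also allows $d>m$.

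El Karoui and Purdom (2018) and Clart\'e et al.\ (2024) document bootstrap failures in proportional dimension. Singh and Vijaykumar (2023) obtain bootstrap confidence sets for kernel ridge regression with low effective dimension. The level $k/(B+1)$ is the familiar one from Monte Carlo tests (Dwass, 1957).

\subsection{Adjusted penalties}

Sketching adds implicit regularization, which a smaller penalty can offset (Derezi\'nski et al., 2020; LeJeune et al., 2024). Romanov et al.\ (2025) choose this penalty for sketched Hessians by the trace equation that we use. The point estimator is therefore not our contribution. Liu and Sch\"afer (2026) study bias reduction for sketched ridge regression, and Cheng and Montanari (2024) give dimension-free risk approximations. Coverage requires more than a first-order approximation. In proportional dimension, the error in an estimated risk can be as large as the fluctuation of the loss itself.

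\subsection{Origin of the proof techniques}

We condition on all but one direction of a Gaussian design, as Bellec and Zhang (2023) do for debiased confidence intervals. Our change of variables uses rotations whose angles depend on the vector being rotated, an idea studied on Wiener space by \"Ust\"unel and Zakai (1995). The main new step is an exact representation of the true error and the bootstrap errors through one common map.

\section{Problem formulation and sketching method}

Unmarked norms are Euclidean for vectors and operator norms for matrices. Fix $X\in\R^{n\times d}$, a nonzero $y\in\R^n$, and $\lambda>0$. Put
\[
H=\frac{X\T X}n,\qquad A=(H+\lambda I)^{-1},\qquad \beta=\frac{AX\T y}n,\qquad \sigma^2=\frac{\norm{y-X\beta}^2}n .
\]
The normal equation is $X\T(y-X\beta)/n=\lambda\beta$, and it implies $\sigma>0$. Define
\[
d_1=\tr(HA),\qquad d_2=\tr\{(HA)^2\},\qquad \Omega=A(\sigma^2H+\lambda^2\beta\beta\T)A .
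\]
Thus $d_2\le d_1\le d$, and $d_1$ is the usual statistical dimension. The matrix $\Omega$ is the Gaussian case of the covariance formula of Narahara et al.\ (2026). Fixed-dimensional theory therefore predicts a Euclidean error of order $(\tr\Omega/m)^{1/2}$.

Let $m\ge2$, and let $S\in\R^{m\times n}$ have independent $N(0,1/m)$ entries. The compressed data and their kernel matrix are
\[
Z=SX/\sqrt n,\qquad u=Sy/\sqrt n,\qquad K=ZZ\T .
\]
The classical sketched estimator is $\widehat\beta=Z\T(K+\lambda I)^{-1}u$. Probabilities refer to the sketch and the bootstrap draws. We write $\Pp^*$ and $\E^*$ when conditioning on the sketch.

\section{Bootstrap error estimation and sketch-size selection}

\subsection{Failure of row resampling}\label{sec:fail}

Take $\lambda=\sigma=1$, $X\T y=0$, and $H=(\kappa m/d)I$ with $\kappa>0$ fixed. As $d\to\infty$ with $m$ fixed, $d_1\to\kappa m$, $d_2\to0$, and $K\to\kappa I$ in probability. A refit with multinomial weights $w_i$ gives $\widehat\beta^*$ satisfying
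\[
\frac{\norm{\widehat\beta^*-\widehat\beta}^2}{\norm{\widehat\beta-\beta}^2}
=\sum_{i=1}^m\frac{u_i^2}{\norm u^2}\,\frac{(w_i-1)^2}{(1+\kappa w_i)^2}+o_p(1).
\]
As $m\to\infty$, the sum tends to $\E\{(P-1)^2/(1+\kappa P)^2\}<1$, where $P$ is Poisson with mean one. If $d$ grows fast enough, the fraction of replicate errors exceeding the true error thus tends to zero. So does the coverage at any fixed nominal level.

\subsection{A studentized bootstrap}

Let $\hat t>-\lambda_{\min}(K)$ be the unique solution of $\lambda\tr(K+\hat tI)^{-1}=m$. It satisfies $\hat t\le\lambda$ and can be negative. Define
\begin{equation}\label{eq:fit}
G=\lambda(K+\hat tI)^{-1},\qquad a=Gu,\qquad \widetilde\beta=\frac{Z\T a}\lambda,\qquad \hat\sigma^2=\frac{m\,a\T a}{\tr G^2}.
\end{equation}
The vector $\widetilde\beta$ is the sketched ridge estimator with penalty $\hat t$. Its error is $\Delta=\widetilde\beta-\beta$.

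We measure error by a seminorm $\norm\cdot_\circ$ that does not vanish identically on the row space of $X$. It may depend on the data, but not on the sketch. Examples are the $\ell_p$ norms and the prediction error on a given test design.

\medskip\noindent\textbf{Algorithm 1.} \emph{Input:} $Z$, $u$, $\lambda$, and integers $1\le k\le B$.
\begin{enumerate}[itemsep=1pt]
\item Compute the quantities in \eqref{eq:fit}.
\item For $b=1,\dots,B$, draw $\xi_b\sim N(0,I_m/m)$ independently and set
\[
\zeta_b=\frac{\hat\sigma(\xi_b\T G\xi_b-1)-a\T\xi_b}{a\T a},\qquad
a_b^*=G(\xi_b+\zeta_ba),\qquad
\Delta_b^*=\frac{\norm a}{\norm{a_b^*}}\,\frac{Z\T a_b^*}\lambda .
\]
\item Return $\widetilde\beta$ and the $k$th smallest value $\widehat R$ among $\norm{\Delta_1^*}_\circ,\dots,\norm{\Delta_B^*}_\circ$.
\end{enumerate}

After one singular value decomposition of $Z$, a replicate costs $O(md)$ operations and one evaluation of the seminorm. Informally, $\xi_b$ produces the residual part of $\Omega$, and the correction $\zeta_ba$ produces the regularization part. The factor $\norm a/\norm{a_b^*}$ accounts for estimation of the scale.

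\subsection{Selecting a sketch size}\label{sec:select}

Fix $\eps\in(0,1)$, a tolerance $\tau$, and candidate sizes $m_1<\dots<m_J$. Run Algorithm~1 at each size with $k/(B+1)\ge1-\alpha/J$. Select the first size at which both $\hat t\ge\eps\lambda$ and $\widehat R\le\tau$, if there is one. This is the Bonferroni rule of Narahara et al.\ (2026), with a different bound and an added check.

\section{Theory}

Throughout, $C$ and $c$ denote positive constants that depend only on $\eps\in(0,1)$. Put $r_m=m^{-1/6}\log^2m$.

\begin{assumption}[Sketch size]\label{ass}
$d_2\le(1-\eps)m$.
\end{assumption}

\subsection{Bootstrap consistency and coverage}

Let $e=u-Z\beta$ and $W=Z-\lambda e\beta\T/\sigma^2$. The unobserved matrix $W$ is the part of the sketched design that is independent of $e$.

\begin{theorem}[Consistency on each Borel set]\label{thm:law}
Under Assumption~\ref{ass}, every Borel set $E\subset\R^d$ satisfies
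\[
\E\left|\Pp^*\Bigl(\frac{\Delta_1^*}{\norm a}\in E\Bigr)-\Pp\Bigl(\frac{\Delta}{\norm a}\in E\Bigm|W\Bigr)\right|^2\le\frac{C\log^6m}{\sqrt m}.
\]
\end{theorem}

The set $E$ is fixed before the expectation is taken. Appendix~\ref{app:law} contains the proof.

\begin{theorem}[Coverage in every norm]\label{thm:cover}
Under Assumption~\ref{ass}, for all $1\le k\le B$,
\[
\left|\Pp\bigl(\norm{\widetilde\beta-\beta}_\circ\le\widehat R\bigr)-\frac k{B+1}\right|\le Cr_m .
\]
\end{theorem}

For example, $B=199$ and $k=190$ give limiting coverage $0.95$ along any sequence of problems with $m\to\infty$ and $\limsup d_2/m<1$.

\subsection{Validity without a dimension assumption}

\begin{theorem}[Observable check]\label{thm:check}
For all $X$, $y\neq0$, and $\lambda>0$,
\[
\Pp\bigl(\hat t\ge\eps\lambda,\ \norm{\widetilde\beta-\beta}_\circ>\widehat R\bigr)\le1-\frac k{B+1}+Cr_m .
\]
If $d_1\le(1-2\eps)m$, then $\Pp(\hat t\ge\eps\lambda)\ge1-Ce^{-cm}$.
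\end{theorem}

\begin{corollary}[Sketch-size selection]\label{cor}
For all such data, the rule of Section~\ref{sec:select} selects an estimator with error above $\tau$ with probability at most $\alpha+C\sum_jr_{m_j}$. The candidate Gaussian sketches may be dependent.
\end{corollary}

Appendix~\ref{app:cover} proves Theorems~\ref{thm:cover} and~\ref{thm:check} and the corollary.

\subsection{Size of the bound and sharpness of the threshold}

\begin{theorem}[Sharp threshold]\label{thm:sharp}
Let $\norm\cdot_\circ$ be the Euclidean norm.
\begin{enumerate}[label=(\alph*)]
\item Under Assumption~\ref{ass}, for every $x>0$,
\[
\Pp\Bigl(\widehat R>x\sqrt{\tr\Omega/m}\Bigr)\le\frac{CB}{B+1-k}\Bigl(\frac1{x^2}+\frac1m\Bigr).
\]
\item Fix $\lambda$, $d\ge m+2$, $n>d$, and $\alpha<1/2$. Let a possibly randomized rule map $(Z,u)$ to a ball of radius $R$, with any center. Suppose the ball contains $\beta$ with probability at least $1-\alpha$ for all data of these dimensions. On data with $H=hI$, $X\T y=0$, and $\sigma=1$, we have $\tr\Omega\to0$ as $h\to\infty$, but
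\[
\liminf_{h\to\infty}\Pp\Bigl(R\ge\frac1{4\sqrt\lambda}\Bigr)\ge(1-2\alpha)^2\,\frac{(d-m)(d-m-1)}{d(d-1)} .
\]
\end{enumerate}
\end{theorem}

The class $\{d_2\le\gamma m\}$ contains all data with $d=\lfloor\gamma m\rfloor$. For $\gamma>1$, the right side in (b) then stays bounded away from zero as $m\to\infty$. Uniform validity and a radius of order $(\tr\Omega/m)^{1/2}$ are therefore compatible for $\gamma<1$ and incompatible for $\gamma>1$. Appendix~\ref{app:sharp} contains the proof.

\section{Discussion}

\subsection{The classical estimator}

Exactness concerns balls centered at $\widetilde\beta$. For the classical estimator, the triangle inequality gives the computable bound $\norm{\widehat\beta-\widetilde\beta}_\circ+\widehat R$. It inherits the lower bounds on coverage, but it can be conservative.

\subsection{Scope and possible extensions}

The proofs use the Gaussian law of $S$ and assume exact arithmetic. They do not cover Rademacher or structured sketches. The constants have not been evaluated, we do not claim that the rate $r_m$ is optimal, and we report no numerical experiments. Theorem~\ref{thm:sharp}(b) is a worst-case statement, so particular spectra may permit useful bounds with $m<d_2$. The check in Theorem~\ref{thm:check} is shown to pass only when $m$ exceeds $d_1$ by a fixed factor. A check that reaches $d_2$ is left open.

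\section{Conclusion}

One Gaussian sketch with slightly more than $d_2$ rows yields asymptotically exact error bounds for the penalty-adjusted ridge estimator, in any norm and any dimension. A fixed number of replicates suffices. With slightly fewer rows, a uniformly valid Euclidean bound can be forced to exceed the fixed-dimensional error scale by an arbitrarily large factor.

\section*{References}
\begingroup\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
\item Ahfock, D., Astle, W., and Richardson, S. (2021). Statistical properties of sketching algorithms. \emph{Biometrika}.
\item Avron, H., Clarkson, K., and Woodruff, D. (2017). Sharper bounds for regularized data fitting. \emph{APPROX/RANDOM}.
\item Bellec, P. and Zhang, C.-H. (2023). Debiasing convex regularized estimators and interval estimation in linear models. \emph{Ann. Statist.}
\item Cheng, C. and Montanari, A. (2024). Dimension free ridge regression. \emph{Ann. Statist.}
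\item Clart\'e, L., Vandenbroucque, A., Dalle, G., Loureiro, B., Krzakala, F., and Zdeborov\'a, L. (2024). Analysis of bootstrap and subsampling in high-dimensional regularized regression. arXiv:2402.13622.
\item Derezi\'nski, M., Bartan, B., Pilanci, M., and Mahoney, M. (2020). Debiasing distributed second order optimization with surrogate sketching and scaled regularization. \emph{NeurIPS}.
\item Dwass, M. (1957). Modified randomization tests for nonparametric hypotheses. \emph{Ann. Math. Statist.}
\item El Karoui, N. and Purdom, E. (2018). Can we trust the bootstrap in high-dimensions? The case of linear models. \emph{JMLR}.
\item Gordon, Y. (1985). Some inequalities for Gaussian processes and applications. \emph{Israel J. Math.}
\item LeJeune, D., Patil, P., Javadi, H., Baraniuk, R., and Tibshirani, R. (2024). Asymptotics of the sketched pseudoinverse. \emph{SIAM J. Math. Data Sci.}
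\item Liu, Y. and Sch\"afer, F. (2026). Debiasing sketched ridge regression: A functional estimation perspective. arXiv:2611.41765.
\item Lopes, M., Wang, S., and Mahoney, M. (2018). Error estimation for randomized least-squares algorithms via the bootstrap. \emph{ICML}.
\item Narahara, A., Kawashima, T., and Kanamori, T. (2026). Bootstrap error estimation and sketch-size selection for sketched ridge regression. arXiv:2608.15478.
\item Romanov, E., Zhang, F., and Pilanci, M. (2025). Newton meets Marchenko--Pastur: Massively parallel second-order optimization with Hessian sketching and debiasing. \emph{ICLR}.
\item Singh, R. and Vijaykumar, S. (2023). Kernel ridge regression inference. arXiv:2302.06578.
\item Thrampoulidis, C., Oymak, S., and Hassibi, B. (2015). Regularized linear regression: A precise analysis of the estimation error. \emph{COLT}.
\item \"Ust\"unel, A. S. and Zakai, M. (1995). Random rotations of the Wiener path. \emph{Probab. Theory Related Fields}.
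\end{list}
\endgroup

\appendix
\numberwithin{equation}{section}

\section{Notation used in the proofs}

Algorithm~1 is equivariant under $(X,y,\lambda)\mapsto(X/\sqrt\lambda,y/\sigma,1)$, so we take $\lambda=\sigma=1$. In proving bounds that involve $C$, we may assume that $m$ exceeds a constant depending on $\eps$. Constants in $O(\cdot)$ also depend only on $\eps$. We abbreviate $K+tI$ to $K+t$. The \emph{root} of a positive semidefinite $m\times m$ matrix $K$ is the unique $t>-\lambda_{\min}(K)$ with $\tr(K+t)^{-1}=m$.

By the normal equation, the jointly Gaussian quantities $e$ and $W=Z-e\beta\T$ are uncorrelated, and hence independent. We have $e\sim N(0,I_m/m)$, and the rows of $W$ are i.i.d.\ $N(0,(H-\beta\beta\T)/m)$. With $K_0=WW\T$ and $w=W\beta$,
\begin{equation}\label{eq:rank2}
K=K_0+we\T+ew\T+\norm\beta^2ee\T,\qquad u=w+(1+\norm\beta^2)e .
\end{equation}
Let $t_0$ be the root of $K_0$, let $\Gamma=(K_0+t_0)^{-1}$, and let
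\[
Q=\begin{pmatrix}K_0+t_0&-w\\-w\T&1+\norm\beta^2\end{pmatrix}.
\]
The quadratic form of $Q$ at $(x,q)\in\R^m\times\R$ is $\norm{W\T x-q\beta}^2+t_0\norm x^2+q^2$. Call $W$ \emph{regular} if $Q\succeq(\eps^2/64)I$. For regular $W$, put
\[
N=(1+\norm\beta^2-w\T\Gamma w)^{1/2},\qquad \bar w=\Gamma w/N .
\]
The form equals $N^2$ at $(\Gamma w,1)$, and $\tr\Gamma=m$. Therefore
\begin{equation}\label{eq:reg}
\norm\Gamma+\norm{\bar w}+1/N\le C,\qquad m\le\tr\Gamma^2\le Cm .
\end{equation}

\section{Spectral estimates}

\begin{lemma}\label{lem:spec}
Let $K=m^{-1}\sum_jh_j\gamma_j\gamma_j\T$, where the $\gamma_j$ are i.i.d.\ $N(0,I_m)$, $h_j>0$, and $\sum_jh_j^2/(1+h_j)^2\le(1-\eps)m$. Let $t_*$ be the root of $K$, and set
\[
\varphi(\nu)=\nu-\frac1m\sum_j\frac{\nu h_j}{\nu+h_j},\qquad \nu_0=1-\frac\eps4,\qquad\nu_1=1-\frac\eps8,\qquad c_1=\frac{\eps^2}{32}.
\]
Then $\varphi(\nu_1)-\varphi(\nu_0)\ge2c_1$. With probability at least $1-Ce^{-cm}$,
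\[
\text{(i) }\lambda_{\min}(K)\ge-\varphi(\nu_0)-c_1,\qquad
\text{(ii) }t_*\ge\varphi(\nu_1),\qquad
\text{(iii) }\tr\{K(K+t_*)^{-2}\}\le\Xi,
\]
where $\Xi\ge0$ is a random variable with $\E\Xi\le C\sum_jh_j/(1+h_j)^2$.
\end{lemma}

\begin{proof}
On $[\nu_0,\infty)$, the derivative $\varphi'(\nu)=1-m^{-1}\sum_jh_j^2/(\nu+h_j)^2$ lies in $[\eps/2,1]$. This gives the first claim.

\emph{Part (i).} We use Gordon's inequality (Gordon, 1985; Thrampoulidis et al., 2015). Let $Y$ be a standard Gaussian matrix, $g,g'$ independent standard Gaussian vectors, and $\psi$ continuous. For $x$ and $v$ ranging over compact sets,
\[
\Pp\{\min_x\max_v(x\T Yv+\psi(x,v))<s\}\le2\Pp\{\min_x\max_v(\norm xg\T v+\norm vx\T g'+\psi(x,v))\le s\}.
\]
If $Y$ has columns $\gamma_j$, then $\lambda_{\min}(K)=\min_{\norm x=1}\max_v\{2x\T Yv/\sqrt m-\sum_jv_j^2/h_j\}$. Restrict $v$ to a ball and apply the inequality. Use $2\norm v\norm{g'}/\sqrt m\le\norm v^2/\nu_0+\nu_0\norm{g'}^2/m$, and let the radius tend to infinity. This gives
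\[
\Pp\{\lambda_{\min}(K)<s\}\le2\Pp\Bigl\{\frac1m\sum_j\frac{\nu_0h_j}{\nu_0+h_j}g_j^2-\frac{\nu_0}m\norm{g'}^2\le s\Bigr\}.
\]
The last variable has mean $-\varphi(\nu_0)$. The weights $\nu_0h_j/(\nu_0+h_j)$ are at most one, and their squares sum to at most $m$. Bernstein's inequality proves (i).

\emph{Part (ii).} Put $t=\varphi(\nu_1)$. By (i), the event $\mathcal E=\{K+t\succeq c_1I\}$ fails with probability at most $Ce^{-cm}$.

Write $K=K_L+K_S$, where $L=\{j:h_j>4/\eps\}$ and $S$ is its complement. Then $|L|\le(1-\eps/2)m$ and $\sum_Sh_j^2\le Cm$. The matrix $\E K_S+t$ is the identity times
\[
\nu_1-\frac1m\sum_L\frac{\nu_1h_j}{\nu_1+h_j}+\frac1m\sum_S\frac{h_j^2}{\nu_1+h_j}=O(1).
\]
Bernstein's inequality on a $1/4$-net of the sphere shows that $\rho=\norm{K_S+t}$ satisfies $\Pp(\rho>x)\le2e^{-cmx}$ for $x\ge C$.

Choose a smooth, nondecreasing, $1$-Lipschitz function $\chi\ge c_1/2$ with $\chi(x)=x$ for $x\ge c_1$. Let $f=1/\chi$, $F=f(K+t)$, $\theta=\tr F/m$, and $\bar\theta=\E\theta$. Changing one row of $Y$ changes $K$ by rank at most two. By interlacing, it changes $\theta$ by $O(1/m)$, so McDiarmid's inequality gives $\Pp(|\theta-\bar\theta|>x)\le2e^{-cmx^2}$. At least $\eps m/2$ eigenvalues of $K+t$ are at most $\rho$, so $c\le\bar\theta\le C$.

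Let $x_l$ be the eigenvalues of $K+t$, and let $f[x,x']$ denote a divided difference. Gaussian integration by parts gives
\[
\E\,\gamma_j\T F\gamma_j=m\bar\theta+h_j\E\,\gamma_j\T\Phi\gamma_j,
\]
where $\Phi$ has the eigenvectors of $K$ and the eigenvalues $m^{-1}\{f'(x_l)+\sum_if[x_i,x_l]\}$. We always have $|f[x,x']|\le f(x)f(x')$, and $f[x,x']=-f(x)f(x')$ for $x,x'\ge c_1$. Hence $\pm(\Phi+\bar\theta F)\preceq zF$, where
\[
z=|\theta-\bar\theta|+C/m+C\mathbf 1_{\mathcal E^c},\qquad \E z^2\le C/m .
\]
Add $h_j\bar\theta\,\E\gamma_j\T F\gamma_j$ to both sides of the identity, multiply by $h_j/\{m^2(1+h_j\bar\theta)\}$, and sum:
\[
\Bigl|\frac{\E\tr KF}m-\frac1m\sum_j\frac{h_j\bar\theta}{1+h_j\bar\theta}\Bigr|
\le C\,\E\Bigl[z\Bigl(\frac1{m^2}\sum_Sh_j^2\norm{\gamma_j}^2+\frac{\tr K_LF}m\Bigr)\Bigr]\le\frac C{\sqrt m}.
\]
The last step uses Cauchy--Schwarz and $\tr(K_LF)/m\le1+C\rho$, which follows from $xf(x)\le1$.

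The variable $\tr\{(K+t)F\}/m$ equals one on $\mathcal E$ and always lies in $[-C\rho,1]$. Its mean is thus $1+O(e^{-cm})$. Substituting this and dividing by $\bar\theta$ gives $\varphi(1/\bar\theta)=\varphi(\nu_1)+O(m^{-1/2})$. The lower bound on $\varphi'$ forces $1/\bar\theta<1-\eps/16$. With the required probability, $\mathcal E$ holds and $\theta>1$. Then $\tr(K+t)^{-1}>m$, so $t_*>t$.

\emph{Part (iii).} Work on $\mathcal E\cap\{t_*\ge t,\ \rho\le C\}$, and put $G=(K+t_*)^{-1}$. Since $\tr G=m$, we have $1\le\norm G\le1/c_1$, and so $t_*\le t+1$. Let $Z_L$ have columns $(h_j/m)^{1/2}\gamma_j$ for $j\in L$. Then
\[
GZ_L=\{I-G(K_S+t_*)\}Z_L(Z_L\T Z_L)^{-1}.
\]
Thus $\tr KG^2\le\Xi:=C\{\tr K_S+\tr(Z_L\T Z_L)^{-1}\}$. The two traces have means $\sum_Sh_j$ and $m(m-|L|-1)^{-1}\sum_Lh_j^{-1}$, which proves (iii).
\end{proof}

\begin{lemma}\label{lem:reg}
Under Assumption~\ref{ass}, $W$ is regular with probability at least $1-Ce^{-cm}$. For any data and $m>8/\eps^2$, the inequality $\hat t\ge\eps$ implies that $W$ is regular.
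\end{lemma}

\begin{proof}
Let $\Pi$ project onto $\beta^\perp$. Then $\norm{W\T x-q\beta}^2\ge\lambda_{\min}(W\Pi W\T)\norm x^2$. Since $H-\beta\beta\T\preceq H$, Lemma~\ref{lem:spec} applies to $K_0$. By interlacing, it also applies to $W\Pi W\T$, whose value of $\varphi(\nu_0)$ is larger by at most $1/m$. Part (i) for $W\Pi W\T$ and part (ii) for $K_0$ give $\lambda_{\min}(W\Pi W\T)+t_0\ge c_1-1/m$. This proves the first claim.

If $\hat t\ge\eps$, then $\tr(K+\eps)^{-1}\ge m$. Convexity and Cauchy--Schwarz give $\tr(K+\eps/2)^{-1}\ge m+\eps m/2$. By \eqref{eq:rank2}, replacing $K$ by $K_0$ changes this trace by at most $4/\eps$. Hence $t_0\ge\eps/2$, which implies regularity.
\end{proof}

\section{A Gaussian change of variables}

Fix a regular $W$, and let $\delta=m^{-1/2}\log^2m$. For complex vectors, transposes involve no conjugation, while norms are Hermitian. Let $\mathcal U$ be the open set of $g=(g_0,g_1,g_2)\in(\mathbb C^m)^3$ such that $\norm g<10$ and
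\begin{equation}\label{eq:U}
\bigl|g_i\T\Gamma^lg_j-\mathbf 1\{i=j\}\tr\Gamma^l/m\bigr|<\delta,\qquad|g_i\T\bar w|<\delta
\qquad(0\le i,j\le2,\ l=1,2).
\end{equation}
The next lemma allows a nearly orthogonal map to depend on its own argument through a few parameters. Working with complex vectors lets us obtain derivative bounds from size bounds.

\begin{lemma}\label{lem:cov}
Let $r$ be an absolute constant. Let $T_s(g)=L_sg+o_s$ be affine maps of $\mathbb C^{3m}$, holomorphic in $s$ near $\{s\in\mathbb C^r:\norm s_\infty\le2\}$ and real for real $s$. Suppose that $T_0$ is the identity and that, on this polydisc,
\[
\norm{L_s-I}\le\tfrac12,\qquad\norm{L_s\T L_s-I}+\norm{o_s}\le Cm^{-1/2}.
\]
Let $\Sigma:\mathcal U\to\mathbb C^r$ be holomorphic and real at real points, with $\norm\Sigma_\infty\le\vartheta:=C\delta^2\sqrt m$. If $g\sim N(0,I_{3m}/m)$, then $\Pp(g\notin\mathcal U)\le C/m$. Moreover, any random vector equal to $T_{\Sigma(g)}(g)$ on $\{g\in\mathcal U\}$ is within total variation distance $Cm^{-1/2}\log^6m$ of $g$.
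\end{lemma}

\begin{proof}
Let $g'\sim N(0,I_{3m}/m)$, with density $\phi$. Put $M_s=(L_sL_s\T)^{-1}-I$, so $\norm{M_s}\le Cm^{-1/2}$. Define
\[
\ell(s)=-\frac m2\bigl\{(g'-o_s)\T(I+M_s)(g'-o_s)-\norm{g'}^2\bigr\}+\frac12\tr\log(I+M_s).
\]
Then $\ell(0)=0$, and $e^{\ell(s)}=\phi(T_s^{-1}g')/\{\phi(g')\det L_s\}$ for real $s$.

For each $s$, the variable $\ell(s)$ has mean and variance $O(1)$, because the terms linear in $M_s$ cancel in the mean. Evaluated at $T_s^{-1}g'$, each centered form in \eqref{eq:U} has mean $O(m^{-1/2})$ and variance $O(1/m)$. All these variables are holomorphic in $s$ and are polynomials of degree at most two in $g'$.

By Cauchy's formula, the supremum of such a variable over $\norm s_\infty\le1$ is at most $2^r$ times its average modulus on the torus of radius two. Gaussian hypercontractivity bounds the $L^p$ norm of a quadratic polynomial by $Cp$ times its $L^2$ norm. Take $p=\log m$ and apply Markov's inequality. Together with concentration of $\norm{g'}$, this gives a set $\mathcal G$ with $\Pp(g'\notin\mathcal G)\le C/m$ on which
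\[
T_s^{-1}g'\in\mathcal U\quad\text{and}\quad|\ell(s)|\le\log^2m\qquad\text{for all }\norm s_\infty\le1 .
\]
The case $s=0$ proves the first claim.

Fix $g'\in\mathcal G$, and put $F(s)=\Sigma(T_s^{-1}g')$. By Brouwer's theorem, $F$ has a fixed point $s\in[-\vartheta,\vartheta]^r$. Cauchy's estimates give $\norm{F'(s)}\le C\vartheta$ and $|\ell(s)|\le C\vartheta\log^2m$. The real point $g=T_s^{-1}g'$ is a preimage of $g'$ under $\mathcal T(g)=T_{\Sigma(g)}(g)$. At this point,
\[
\det\mathcal T'(g)=\det\{L_s+(\partial_sT_s)(g)\,\Sigma'(g)\}=\det L_s\,\det\{I_r-F'(s)\}.
\]
Here we used Sylvester's determinant identity and $F'(s)=-\Sigma'(g)L_s^{-1}(\partial_sT_s)(g)$. It follows that the determinant is nonzero and
\[
\phi(g)/|\det\mathcal T'(g)|\ge(1-C\vartheta\log^2m)\,\phi(g').
\]
Other preimages make nonnegative contributions to the area formula. For Gaussian $g$ and every Borel set $E$, we therefore have
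\[
\Pp\{g\in\mathcal U,\ \mathcal T(g)\in E\}\ge(1-C\vartheta\log^2m)\,\Pp(g'\in E\cap\mathcal G).
\]
This proves the total variation bound.
\end{proof}

\section{Proof of Theorem~\ref{thm:law}: bootstrap consistency}\label{app:law}

Condition on a regular $W$, so that $g=(e,\xi_1,\xi_2)\sim N(0,I_{3m}/m)$.

\paragraph{Step 1: a common representation.}
For $v\in\R^m$, define
\[
\Psi(v)=\frac{W\T x-q\beta}{\norm x},\qquad\text{where }\binom xq=Q^{-1}\binom v{1-v\T\Gamma v}.
\]
Set $\Psi=0$ on the null set where $x=0$. For $h\ne0$ and $\eta\in\R$, let
\[
\mu(h,\eta)=2\big/\{\eta+(\eta^2+4h\T\Gamma h)^{1/2}\},
\]
the positive solution of $\mu\eta=1-\mu^2h\T\Gamma h$. If $x\neq0$ and $Q(x,q)$ is a positive multiple of $(h,\eta)$, then
\begin{equation}\label{eq:chart}
(W\T x-q\beta)/\norm x=\Psi(\mu(h,\eta)h).
\end{equation}

Put $q=1-e\T a$ and $p=1+q\norm\beta^2-w\T a$. Then $\Delta=W\T a-q\beta$. By \eqref{eq:rank2}, the equation $(K+\hat t)a=u$ reads $(K_0+\hat t)a=pe+qw$. Hence
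\begin{equation}\label{eq:true}
Q(a,q)=\bigl(pe+(t_0-\hat t)a,\ p+q-1\bigr).
\end{equation}

For a replicate, drop the index $b$ and put $f=\xi+\zeta a$, $q^*=-e\T a^*$, and $p^*=q^*\norm\beta^2-w\T a^*$. Then $Z\T a^*=W\T a^*-q^*\beta$ and $(K_0+\hat t)a^*=f+p^*e+q^*w$. The last coordinate of $Q(a^*,q^*)$ is $-u\T a^*=-a\T f$. The choice of $\zeta$ therefore gives
\begin{equation}\label{eq:boot}
Q(a^*,q^*)=\bigl(f+p^*e+(t_0-\hat t)a^*,\ \hat\sigma(1-\xi\T G\xi)\bigr).
\end{equation}

\paragraph{Step 2: holomorphic estimates on $\mathcal U$.}
Let $g\in\mathcal U$, and define $K$ and $u$ by \eqref{eq:rank2}. For complex $t$ with $|t-t_0|\le m^{-1/2}$, set
\[
\Lambda_t=\{I+(t-t_0)\Gamma\}^{-1},\qquad\Gamma_t=(K_0+t)^{-1}=\Lambda_t\Gamma,
\]
\[
U=e\T\Gamma_te,\qquad V=e\T\Gamma_tw,\qquad Y=\norm\beta^2-w\T\Gamma_tw,\qquad D=(1+V)^2+UY .
\]
Note that $\Gamma_tw=N\Lambda_t\bar w$ and $1+Y=N^2\{1+(t-t_0)\bar w\T\Lambda_t\bar w\}$. By \eqref{eq:reg} and \eqref{eq:U},
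\[
U=1+O(\delta),\qquad V=O(N\delta),\qquad D=(1+Y)U+1-U+2V+V^2=N^2\{1+O(\delta)\}.
\]
The Woodbury formula gives $\det(K+t)=D\det(K_0+t)$ and
\begin{equation}\label{eq:wood}
(K+t)^{-1}=\Gamma_t-D^{-1}\Gamma_t\{Yee\T+(1+V)(ew\T+we\T)-Uww\T\}\Gamma_t .
\end{equation}
The correction is a combination of outer products of $\Gamma_te$ and $\Lambda_t\bar w$, with coefficients $O(1)$. Thus
\[
\tr(K+t)^{-1}-m=-(t-t_0)\tr\Gamma^2+O(1).
\]
By Rouch\'e's theorem, this function has exactly one zero in the disc. The zero is simple, depends holomorphically on $g$, and equals $t_0+O(1/m)$.

For real $g$, the zero is real. At this zero, \eqref{eq:rank2} shows that $K+t$ has at most one nonpositive eigenvalue, and $D>0$ shows that it has none. So the zero is $\hat t$. From now on, $t=\hat t$ denotes this zero for all $g\in\mathcal U$. The other quantities extend holomorphically through their formulas, using principal square roots.

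Substituting $a=\Gamma_t(pe+qw)$ in the definitions of $p$ and $q$ gives
\[
(1+V)q+Up=1,\qquad(1+V)p-Yq=1 .
\]
Hence $p=(1+V+Y)/D=1+O(\delta)$ and $Nq=N(1+V-U)/D=O(\delta)$. Moreover,
\begin{equation}\label{eq:eta}
p+q-1=\{(1-U)(1+Y)-V^2\}/D=1-e\T\Gamma e+O(\delta^2).
\end{equation}
In particular, $a=\Gamma e+O(\delta)$ and $a\T a=\tr\Gamma^2/m+O(\delta)$. From \eqref{eq:wood}, $\tr G^2=\tr\Gamma^2+O(1)$ and $\xi\T G\xi=\xi\T\Gamma\xi+O(\delta^2)$. It follows that
\begin{equation}\label{eq:etastar}
\hat\sigma=1+O(\delta),\qquad\zeta=O(\delta),\qquad\hat\sigma(1-\xi\T G\xi)=1-\xi\T\Gamma\xi+O(\delta^2).
\end{equation}
The pair $(p^*,q^*)$ solves the same two equations, with right sides $-e\T\Gamma_tf=O(\delta)$ and $-w\T\Gamma_tf=O(N\delta)$. Hence $p^*$ and $Nq^*$ are $O(\delta)$, and $a^*=\Gamma\xi+O(\delta)$.

Let $(h_0,\eta_0)$ be \eqref{eq:true} divided by $p$, and let $(h_b,\eta_b)$ be \eqref{eq:boot} for replicate $b$. Since $\Lambda_t=I+(t_0-t)\Gamma_t$,
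\begin{align}
h_0&=\Lambda_te+\kappa_0\Lambda_t\bar w,\label{eq:h0}\\
h_b&=\Lambda_t(\xi_b+\phi_b\Lambda_t\Gamma e+\psi_be)+(\kappa_b\Lambda_t^2+\kappa_b'\Lambda_t)\bar w,\qquad b=1,2.\label{eq:hb}
\end{align}
Here $\phi_b=\zeta_bp$ and $\psi_b=p_b^*$ are $O(\delta)$. The coefficients
\[
\kappa_0=(t_0-t)Nq/p,\qquad\kappa_b=\zeta_bNq,\qquad\kappa_b'=(t_0-t)Nq_b^*
\]
are $O(\delta^2)$. By \eqref{eq:U}, $h_i\T\Gamma h_i=g_i\T\Gamma g_i+O(\delta^2)$ for $i=0,1,2$. With \eqref{eq:eta} and \eqref{eq:etastar}, this gives $\eta_i=O(\delta)$ and $h_i\T\Gamma h_i+\eta_i=1+O(\delta^2)$. Thus $\mu_i=\mu(h_i,\eta_i)$ is holomorphic and equals $1+O(\delta^2)$. For real $g\in\mathcal U$, \eqref{eq:chart} yields the exact identities
\begin{equation}\label{eq:rep}
\Delta/\norm a=\Psi(\mu_0h_0),\qquad\Delta_b^*/\norm a=\Psi(\mu_bh_b).
\end{equation}

\paragraph{Step 3: the arguments of $\Psi$ are nearly Gaussian.}
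We now regard the scalars in \eqref{eq:h0} and \eqref{eq:hb} as free parameters. To give a parameter \emph{scale} $x$ means to write it as $x$ times a coordinate of $s$. In each application of Lemma~\ref{lem:cov}, $\Sigma(g)$ lists the actual parameter values divided by their scales.

For the true error, use $T_s(g)=(\mu_0h_0,\xi_1,\xi_2)$, with $\mu_0-1$, $t-t_0$, and $\kappa_0$ at scale $m^{-1/2}$. Their actual values are $O(\delta^2)$, so Lemma~\ref{lem:cov} applies.

For the replicates, $\phi_b$ and $\psi_b$ are too large to be treated in this way. We compensate by also moving $e$. Consider the affine map
\[
\mathcal R(g)=\Bigl(e-\sum_{b=1}^2(\phi_b\Gamma+\psi_bI)\xi_b,\ \mu_1h_1,\ \mu_2h_2\Bigr).
\]
Give $\theta=(\phi_1,\psi_1,\phi_2,\psi_2)$ a sufficiently small constant scale. Give $\mu_b-1$, $t-t_0$, $\kappa_b$, and $\kappa_b'$ scale $m^{-1/2}$. The constant part of $\mathcal R$ is $O(m^{-1/2})$, and its linear part is $I+J+O(m^{-1/2})$. Here $J=\sum_{i=1}^4\theta_iJ_i$ for fixed real antisymmetric matrices $J_i$ of norm $O(1)$.

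Introduce sixteen more parameters $\pi_{ij}$ at scale $m^{-1/2}$, and set
\[
T_s=\mathcal R\circ(I-J^2)^{-1/2}\Bigl(I-\sum_{i,j}\pi_{ij}J_iJ_j\Bigr)^{1/2},
\]
with square roots defined by power series. The matrix $O=(I+J)(I-J^2)^{-1/2}$ satisfies $O\T O=I$, and $\norm{L_s-O}\le Cm^{-1/2}$. So $T_s$ satisfies the conditions of Lemma~\ref{lem:cov}. As actual values, take $\pi_{ij}=\theta_i\theta_j=O(\delta^2)$. Then $\norm\Sigma_\infty\le C\delta^2\sqrt m$ and $T_{\Sigma(g)}(g)=\mathcal R(g)$.

\paragraph{Step 4: conclusion.}
Let $\mathcal P_W$ be the law of $\Psi(v)$ for $v\sim N(0,I_m/m)$, and let $\omega=Cm^{-1/2}\log^6m$. Lemma~\ref{lem:cov} and \eqref{eq:rep} show that, conditionally on $W$,
\begin{equation}\label{eq:tv}
d_{\rm TV}\bigl(\Delta/\norm a,\ \mathcal P_W\bigr)\le\omega,\qquad
d_{\rm TV}\bigl((\Delta_1^*,\Delta_2^*)/\norm a,\ \mathcal P_W\otimes\mathcal P_W\bigr)\le\omega .
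\end{equation}
The two replicates are i.i.d.\ given the sketch. Expanding the square therefore gives
\begin{equation}\label{eq:L2}
\E\bigl[\{\Pp^*(\Delta_1^*/\norm a\in E)-\mathcal P_W(E)\}^2\bigm|W\bigr]\le3\omega .
\end{equation}
The theorem follows from \eqref{eq:tv}, \eqref{eq:L2}, and Lemma~\ref{lem:reg}.\qed

\section{Proofs of Theorems~\ref{thm:cover} and~\ref{thm:check} and Corollary~\ref{cor}: coverage}\label{app:cover}

For regular $W$, let $F_W$ be the distribution function of $\norm\cdot_\circ$ under $\mathcal P_W$. We first show that $F_W$ is continuous for almost every such $W$.

The map from $v\ne0$ to the ray through $(v,1-v\T\Gamma v)$ has the smooth inverse $(h,\eta)\mapsto\mu(h,\eta)h$. Hence a draw from $\mathcal P_W$ has the form $W\T x-q\beta$, where $(x,q)$ has a density on $\mathbb S^{m-1}\times\R$. Now fix unit vectors $x\ne\pm x'$, let $W$ have its Gaussian law, and let $q,q'$ be independent standard normals. The pair $(W\T x-q\beta,\,W\T x'-q'\beta)$ is a nondegenerate Gaussian vector on $\operatorname{range}(H)^2$. Its two components have equal seminorms with probability zero. By Fubini's theorem, two independent draws from $F_W$ almost surely differ, which proves continuity.

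Condition on such a $W$. Put $U_0=F_W(\norm\Delta_\circ/\norm a)$ and $U_b=F_W(\norm{\Delta_b^*}_\circ/\norm a)$. By \eqref{eq:tv}, $U_0$ is within total variation distance $\omega$ of a uniform variable. Let $F^*$ be the distribution function of $U_1$ given the sketch. By \eqref{eq:L2},
\[
\E[\{F^*(x)-x\}^2\mid W]\le3\omega,\qquad0\le x\le1 .
\]
Given the sketch, the $k$th smallest value $U_{(k)}$ among $U_1,\dots,U_B$ has the law of $(F^*)^{-1}(V)$. Here $V\sim\mathrm{Beta}(k,B+1-k)$ is independent of the sketch. Chebyshev's inequality at the points $V\pm x$ gives
\[
\Pp\{|(F^*)^{-1}(V)-V|>x\mid W\}\le6\omega/x^2 .
\]
Also, $\{U_0<U_{(k)}\}\subset\{\norm\Delta_\circ\le\widehat R\}\subset\{U_0\le U_{(k)}\}$ and $\E V=k/(B+1)$. Taking $x=\omega^{1/3}$ yields
\begin{equation}\label{eq:cond}
\Bigl|\Pp(\norm\Delta_\circ\le\widehat R\mid W)-\frac k{B+1}\Bigr|\le x+\omega+\frac{6\omega}{x^2}\le Cr_m .
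\end{equation}

Integrate \eqref{eq:cond} over regular $W$. The first claim of Lemma~\ref{lem:reg} then proves Theorem~\ref{thm:cover}, and the second proves the first assertion of Theorem~\ref{thm:check}.

If $d_1\le(1-2\eps)m$, apply Lemma~\ref{lem:spec} to $K$. Since $\varphi(1)\ge2\eps$ and $\varphi'\le1$, part (ii) gives $\hat t\ge2\eps-\eps/8>\eps$ with the stated probability.

Finally, a selected error above $\tau$ implies the event in Theorem~\ref{thm:check} at some candidate size. A union bound proves Corollary~\ref{cor}.\qed

\section{Proof of Theorem~\ref{thm:sharp}: the threshold}\label{app:sharp}

\paragraph{Part (a).}
Let $\mathcal A$ be the event that $W$ is regular, $(e,\xi_1,\xi_2)\in\mathcal U$, and the conclusions of Lemma~\ref{lem:spec} hold for $K$. Then $\Pp(\mathcal A^c)\le C/m$. By Step~2 of Appendix~\ref{app:law}, the quantities $\norm G$, $\hat\sigma$, $\norm a^{\pm1}$, and $\norm{a_1^*}^{-1}$ are $O(1)$ on $\mathcal A$. On this event,
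\[
\norm{\Delta_1^*}\le C\bigl(\norm{Z\T G\xi_1}+|\zeta_1|\,\norm{Z\T G}_{\rm F}\bigr).
\]
For a sketch with these bounds on $G$, $\hat\sigma$, and $a$, we have $\E^*\zeta_1^2\le C/m$. Since $\norm{Z\T G}_{\rm F}^2=\tr KG^2$,
\[
\E\bigl[\norm{\Delta_1^*}^2\mathbf 1_{\mathcal A}\bigr]\le C\,\E\Xi/m\le C\tr\Omega/m .
\]
Each replicate error therefore exceeds $x(\tr\Omega/m)^{1/2}$ with probability at most $C(x^{-2}+m^{-1})$. The bound $\widehat R$ exceeds this level only if at least $B+1-k$ replicate errors do. Markov's inequality finishes the proof.

\paragraph{Part (b).}
Take $\lambda=1$, and let $P_0$ be the law under the stated data. For these data, $\tr\Omega=dh/(1+h)^2\to0$. For a unit vector $v$, consider data with
\[
H=h(I-vv\T)+vv\T,\qquad y=Xv,
\]
so that $\beta=v/2$. Let $P_1$ be the mixture over uniform $v$. Write $\mathcal W_j$ for a standard $m\times m$ Wishart matrix with $j$ degrees of freedom, independent of $u\sim N(0,I_m/m)$. Then
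\[
K=(h/m)\mathcal W_d\ \text{ under }P_0,\qquad K=uu\T+(h/m)\mathcal W_{d-1}\ \text{ under }P_1 .
\]

Under $P_1$, we have $Zv=u$. The projection of $v$ onto the row space of $Z$ thus has squared norm $u\T K^{-1}u$, which tends to zero in probability as $h\to\infty$. Let $v_\perp$ be the component of $v$ in $\ker Z$. By rotational invariance, the law of $v$ given $(Z,u)$ is unchanged by reversing $v_\perp$. This reversal moves $\beta$ by $\norm{v_\perp}$, which tends to one. When $\norm{v_\perp}>1/2$, a ball of radius below $1/4$ contains at most one of the two points. The coverage assumption therefore gives
\[
\liminf_{h\to\infty}P_1(R\ge1/4)\ge1-2\alpha .
\]

Both laws are invariant under right rotations of $Z$, so they share the conditional law of $Z$ given $(K,u)$. Under $P_1$, the pair $(mK/h,u)$ converges in total variation to $(\mathcal W_{d-1},u)$, by continuity of translations in $L^1$. The likelihood ratio $\mathcal L$ of $\mathcal W_{d-1}$ to $\mathcal W_d$ is proportional to $\det^{-1/2}$. The determinant of $\mathcal W_d$ is a product of independent $\chi_j^2$ variables, $d-m<j\le d$. Jensen's inequality gives
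\[
\E\mathcal L^2\le\E(\det\mathcal W_d)^{-1}\;\E\det\mathcal W_d=\prod_{j=d-m+1}^d\frac j{j-2}=\frac{d(d-1)}{(d-m)(d-m-1)} .
\]
By Cauchy--Schwarz, $P_1(R\ge1/4)^2\le P_0(R\ge1/4)\,\E\mathcal L^2+o(1)$. This proves (b).\qed

\end{document}
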